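\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Tests of randomness against high-order Markov chains]{Tests of randomness against high-order Markov chains on the integers: an entropy threshold without mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many lags a test of randomness based on $n$ observations can handle. We construct a test whose level tends to zero for every margin and which uses neither the margin nor the order of the alternative. Consider an integer-valued Markov chain of order $d=O(\log n)$ with a bounded empirical moment of some positive order. Suppose that its transition probabilities differ from the empirical margin by a fixed amount in total variation, on average along the observed path. The test detects the chain if $dH\le(2-\delta)\log n$, where $H$ is the entropy of the empirical margin. No stationarity, irreducibility or mixing is assumed. The constant $2$ is sharp: for a fixed non-degenerate margin with entropy $H$ and $dH\ge(2+\delta)\log n$, every test misses some stationary chains with this margin and non-vanishing dependence. For the fair coin, the required sample size is $2^{d/2}$, up to a factor polynomial in $d$. The constants in the construction are too large for practical use.
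\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A test of randomness usually starts with a choice of the number of lags, and dependence on the more remote past goes unexamined. We observe $Y_1,\ldots,Y_n$, and the null hypothesis is that these variables are independent and identically distributed (iid), with an unknown margin $F$. For a fixed number $d$ of lags, the M\"obius decomposition splits the dependence into $2^d-1$ asymptotically independent components. This was done by \citet{GR04} for continuous margins and by \citet{Nasri22} for arbitrary margins. \citet{NR23} attached a copula-based covariance to each component, found the locally most powerful scores for several copula families, and summed the squared components into a Wald statistic. For binary data, their statistic is a version of the serial test of \citet{Good53}. In all these results, $d$ stays fixed as $n$ grows. They do not say how large $d$ can be, for these tests or for any other, nor how the answer depends on the margin.

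Several lines of work bear on this question. On an alphabet of $k$ letters, a Markov chain of order $d$ has $k^d$ states. The tests of \citet{RA06}, based on universal codes, are consistent against each fixed stationary ergodic alternative, but the usual redundancy bounds are informative only when $k^d$ is smaller than $n$. Identity tests for Markov chains were obtained by \citet{DDG18} and \citet{CB19} for symmetric chains, by \citet{FW22} for reversible chains, and by \citet{WK20} for an ergodic reference chain. Their guarantees need at least as many observations as there are states. Estimation meets a similar barrier: for an iid series with entropy $H$, the empirical distribution of $d$ consecutive values is consistent up to $d\approx(\log n)/H$, and not beyond \citep{MS94}.

With independent observations, testing is cheaper than estimation. By counting coincidences, one can test a distribution on $N$ points with about $N^{1/2}$ observations \citep{GoldRon00,Paninski08,VV17}. If a chain is known to mix quickly, one can thin the series and call on these results. However, a chain of order $d$ may take a time exponential in $d$ to mix, or never mix. Moreover, a test of randomness is used precisely when the dependence of the series is unknown, so a mixing assumption presupposes part of the answer.

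We show that the square-root gain survives without any mixing assumption and with an unknown margin. For integer-valued series satisfying a weak moment condition, the critical order is
\[
d=\frac{2\log n}{H},
\]
which is twice the order at which estimation fails. When $d=O(\log n)$ is below this value by a fixed factor, one test detects every chain whose transitions along the observed path stay away from the empirical margin. When $d$ is above it by a fixed factor, no test does. The constant involves Shannon's entropy, whereas the longest coincidence in an iid series is governed by R\'enyi's entropy of order two \citep{AW85}. The impossibility result is a short birthday argument, of a kind familiar in cryptography. The main contribution is the positive result. To our knowledge, it is the first guarantee for a test of randomness against Markov chains with far more states than observations that needs no mixing condition. Its proof uses first-hit and last-hit decompositions for two independent paths, a device borrowed from the potential theory of intersections \citep{FS89,LPS03}.

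Section \ref{sec:contexts} gives the notation and relates Wald's statistic to repetitions in the series. The test is defined in Section \ref{sec:test}, where its level is bounded for arbitrary margins. Section \ref{sec:power} contains the results on power and the matching impossibility result. The key inequality is in Appendix \ref{app:aux}, and the remaining proofs are in Appendix \ref{app:proofs}.

\section{Contexts, repetitions and Wald's statistic}\label{sec:contexts}

Let $f_n(y)=n^{-1}\sum_{t=1}^n\I\{Y_t=y\}$. For a mass function $p$, set $H(p)=-\sum_y p(y)\log p(y)$. For a word $v=(v_1,\ldots,v_j)$, set $p(v)=\prod_{i=1}^j p(v_i)$. The total variation distance is $\|P-Q\|_\TV=\sup_B|P(B)-Q(B)|$. The letter $C$, without subscript, denotes an absolute constant whose value may change.

The \emph{context} at time $t\ge d$ is $C_t=(Y_{t-d+1},\ldots,Y_t)$. A series with values in a countable set $\cY\subset\dR$ is a \emph{chain of order $d$} if, for some transition function $P$,
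\[
\dP(Y_{t+1}=y\mid Y_1,\ldots,Y_t)=P(y\mid C_t),\qquad t\ge d.
\]
Both $P$ and the law of $C_d$ are arbitrary, and both may depend on $n$. Since a path need not visit all the states, we measure dependence along the path, by
\begin{equation}\label{eq:D}
D_n=\frac1n\sum_{t=d}^{n-1}\left\|P(\cdot\mid C_t)-f_n\right\|_\TV .
\end{equation}
Thus $D_n$ is small when the forecasts of someone who knows $P$ were close, most of the time, to the empirical margin. For a fixed stationary ergodic chain with margin $F$, $D_n$ converges to $E\|P(\cdot\mid C_t)-F\|_\TV$.

\begin{remark}\label{rem:wald}
Take a non-constant binary series, extended periodically, and let $x_t$ be $Y_t$ standardised by its empirical mean and variance. Then $1+x_sx_t=\I\{Y_s=Y_t\}/f_n(Y_s)$. Expanding a product of $d$ such factors shows that the Wald statistic of \citet{NR23}, with $d$ lags and all subsets, equals
\begin{equation}\label{eq:wald}
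\frac1n\sum_{s=1}^n\sum_{t=1}^n\frac{\I\{C_s=C_t\}}{f_n(C_s)}\,x_{s+1}x_{t+1}.
\end{equation}
It finds repeated contexts, weights them by $1/f_n$, and asks whether they are followed by the same letter too often.
\end{remark}

Without mixing, the repetitions in \eqref{eq:wald} need not be representative of the path. A deterministic binary chain can run through all $2^d$ contexts before repeating one. A chain can also spend most of its time on long deterministic stretches. Repetitions on these stretches come in large and rare clusters, so none may be seen even though their expected number is large. For this reason, our test also checks that isolated repetitions are as frequent as they should be and that clusters are rare.

\section{A test of randomness for arbitrary distributions}\label{sec:test}

The test depends on an integer $q$ such that $\log n\le q\le n^{1/102}$. We always assume $q\ge q_0$, for a large enough absolute constant $q_0$. Set
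\[
\theta=q^{-13},\qquad \eta=q^{-24},\qquad m=\lfloor nq^{-100}\rfloor,\qquad L=mq^{48}.
\]
Note that $m\ge q^2$ and $\eta=q^2\theta^2$. We first define the statistics for one value $d\in\{1,\ldots,q\}$.

Call a letter $y$ \emph{frequent} if $f_n(y)\ge1/q$, and set $f(y)=f_n(y)\I\{f_n(y)\ge1/q\}$. A word $c$ of length $d$ is \emph{visible} if $f(c)\ge m^{-2}$. Define
\[
w(c)=\frac{\theta}{m^2f(c)}\quad\text{if $c$ is visible},\qquad w(c)=0\quad\text{otherwise},
\]
so that $0\le w\le\theta$. Let $z(y)$ be the vector with components $\I\{y=y'\}-f(y')$, indexed by the frequent letters $y'$. Its Euclidean norm satisfies $\|z(y)\|^2\le2$.

A \emph{window} is a sequence $\xi=(c_1,\ldots,c_{2m+1})$ of words of length $d$. The last letter of $c_s$ is denoted by $y_s$. We say that $c_s$ \emph{follows} $c_{s-1}$ if it is obtained from $c_{s-1}$ by deleting the first letter and appending $y_s$. The \emph{load} of position $s\le 2m$ is
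\[
\ell_s=w(c_s)\,\#\{i\le2m:\ c_i=c_s\}.
\]
A position $s$ is \emph{regular} if $m<s\le2m$ and the following two conditions hold:
\begin{itemize}
\item for $s-d\le i\le s$, the word $c_i$ is visible and $\ell_i\le1/2$;
\item for $s-d<i\le s$, the word $c_i$ follows $c_{i-1}$.
\end{itemize}

Given two windows $\xi$ and $\xi'$, \emph{mark} each pair $(s,t)\in\{1,\ldots,2m\}^2$ such that $c_s=c_t'$, independently, with probability $w(c_s)$. Let $J$ be the number of marked pairs. When $J=1$, let $(s^*,t^*)$ be the marked pair. Averaging over the marks only, set
\begin{align*}
g_0(\xi,\xi')&=\dP(J\ge1), &
g_1(\xi,\xi')&=\dP(J=1,\ s^*\text{ is regular},\ t^*\le m),\\
g_2(\xi,\xi')&=\dP(J\ge2), &
g_3(\xi,\xi')&=E\left[\I\{J=1\}\left\langle z(y_{s^*+1}),z(y'_{t^*+1})\right\rangle\right].
\end{align*}
These functions are bounded by $2$ in absolute value. The last one is a thinned version of \eqref{eq:wald}.

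Next, let $K=\lfloor(n-d)/L\rfloor$, so that $K\eta^2\ge q^4/2$. For $i\in\{1,\ldots,K\}$, set $t_i=d+(i-1)L$ and define the block $B_i=(C_{t_i},\ldots,C_{t_i+L})$. A block contains $L'=L-2m+1$ windows of consecutive contexts. Let $\bar g_j(B,B')$ be the average of $g_j(\xi,\xi')$ over the windows $\xi$ of $B$ and $\xi'$ of $B'$. The test statistics are
\[
T_j=\frac1{K(K-1)}\sum_{i\ne i'}\bar g_j(B_i,B_{i'}),\qquad j\in\{0,1,2,3\}.
\]
Let $\bar f$ be the probability obtained from $f$ by placing the missing mass on one extra letter, regarded as not frequent. Let $\mu_j^0$ be the mean of $g_j(\xi,\xi')$ when the windows come from two independent iid series with margin $\bar f$. \emph{The test rejects randomness if $|T_j-\mu_j^0|>\eta$ for some $j\in\{0,1,2,3\}$ and some $d\le q$.}

The test depends on the data only through their pattern of ties. The next result is proven in Appendix \ref{app:level}.

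\begin{thm}\label{thm:level}
If $Y_1,\ldots,Y_n$ are iid, with any margin, the test rejects with probability at most $e^{-q}$. The same bound holds conditionally on the order statistics.
\end{thm}

\section{Behaviour under Markov alternatives and the critical order}\label{sec:power}

Define
\[
\alpha_{n,d}=\sum_v f(v),
\]
where the sum is over the words $v$ of length $2d$ whose $d+1$ subwords of $d$ consecutive letters are all visible. This number depends on the data only through $f_n$. It is close to $1$ when the contexts of an iid series with margin $f_n$ typically consist of frequent letters and have probability at least $m^{-2}\approx q^{200}/n^2$. The following theorem is the main result. Its proof is in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Let $(Y_t)$ be any chain of order $d\le q$ on a countable set $\cY$. Let $\cA\subset\cY$ be any fixed finite set with $\log|\cA|\le q$. With probability at least $1-e^{-q}$, the following holds: if $Y_1,\ldots,Y_n$ belong to $\cA$ and the test does not reject, then
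\[
D_n\le2(1-\alpha_{n,d})+C/q .
\]
\end{thm}

The set $\cA$ is not used by the test. For integer-valued series, a moment condition takes care of $\cA$ and turns $\alpha_{n,d}$ into an entropy; see Appendix \ref{app:entropy}.

\begin{corollary}\label{cor:entropy}
Take $q=\lceil\exp\{(\log n)^{1/2}\}\rceil$, and fix $a,A>0$. There exist $\kappa>0$ and $n_0$, depending only on $a$ and $A$, with the following property. Let $n\ge n_0$, and let $(Y_t)$ be an integer-valued chain of order $d\le A\log n$. With probability at least $1-e^{-q}$, the test rejects whenever
\[
\frac1n\sum_{t=1}^n|Y_t|^a\le A,\qquad dH(f_n)\le2\log n-(\log n)^{2/3},\qquad D_n>\exp\{-\kappa(\log n)^{1/3}\}.
\]
\end{corollary}

\subsection{Alternatives that no test can detect}

In this subsection, $F$ is any distribution on $\dR$ and $Y\sim F$. Let $r(y)=F(y-)+F(y)-1$ be Spearman's score, rescaled to $[-1,1]$. It has mean zero, and $E|r(Y)|>0$ unless $F$ is degenerate. Let $\psi$ be a measurable map from $\dR$ to a countable set, applied to words letter by letter, and let $p$ be the mass function of $\psi(Y)$. For a discrete margin, one can take $\psi(y)=y$ on the atoms.

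Fix $d\ge2$ and $\tau>0$. Call $v\in\dR^{d-1}$ \emph{rare} if $p\{\psi(v)\}\le\tau$, and let $\beta$ be the probability of the rare words under $F^{\otimes(d-1)}$. Write a context as $(x,v)$, where $x$ is its oldest letter. Given signs $\sigma$ indexed by the possible values of $\psi(v)$, define
\begin{equation}\label{eq:fgm}
P_\sigma(dy\mid x,v)=\left[1+\tfrac12\,\sigma_{\psi(v)}\,\I\{v\text{ is rare}\}\,r(x)r(y)\right]F(dy).
\end{equation}
Given the intermediate values, $Y_{t-d}$ and $Y_t$ are thus joined by a Farlie--Gumbel--Morgenstern copula. The next result is proven in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
For every $\sigma$, the chain with transitions \eqref{eq:fgm} and initial law $F^{\otimes d}$ is stationary with margin $F$, and
\[
E\|P_\sigma(\cdot\mid C_t)-F\|_\TV=\beta\,\{E|r(Y)|\}^2/4 .
\]
If the signs are independent and uniform, the resulting mixture law of $(Y_1,\ldots,Y_n)$ is within $n^2\tau/2$ of $F^{\otimes n}$ in total variation. Hence, for every test, there is a $\sigma$ against which its power exceeds its level under $F^{\otimes n}$ by at most $n^2\tau/2$.
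\end{thm}

If $F$ is discrete with entropy $H\in(0,\infty)$ and $dH\ge(2+\delta)\log n$, take $\tau=1/(n^2\log n)$. Then $n^2\tau\to0$, while $\beta\to1$ by the law of large numbers.

\begin{remark}
Suppose that $F$ has a continuous part of mass $b>0$. Choose $\psi$ so as to split this part into sets of mass at most $\tau$. Then $\beta\ge b$ already for $d=2$, however small $\tau$ is. For such margins, no test detects all chains of order two with a fixed amount of dependence, when this amount is small enough. This is why Theorem \ref{thm:main}, which imposes no regularity on the transitions, concerns discrete series.
\end{remark}

\subsection{The critical order}

Fix a non-degenerate margin $F$ on $\dZ$, with mass function $p$, such that $E|Y|^a<\infty$ for some $a>0$. All the discrete margins in the experiments of \citet{NR23} are of this type. Given orders $d_n$, a \emph{sequence of alternatives with margin $F$} consists of one integer-valued chain of order $d_n$ for each $n$, such that
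\[
\|f_n-p\|_\TV\stackrel{Pr}{\longrightarrow}0,\qquad \frac1n\sum_{t=1}^n|Y_t|^a=O_P(1),\qquad \dP(D_n\ge\epsilon)\to1\ \text{ for some }\epsilon>0 .
\]
The two directions combine as follows; see Appendix \ref{app:threshold}.

\begin{corollary}\label{cor:threshold}
Suppose that $d_nH(p)/\log n\to\gamma\in[0,\infty)$.
\begin{enumerate}
\item If $\gamma<2$, the test of Corollary \ref{cor:entropy} has level tending to $0$ and power tending to $1$ against every sequence of alternatives with margin $F$.
\item If $\gamma>2$, then for every sequence of tests, there is a sequence of alternatives with margin $F$ against which the power exceeds the level under $F^{\otimes n}$ by at most $o(1)$. These alternatives can be taken stationary, with margin exactly $F$.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:coin}
Consider binary series, and let $\epsilon\in(0,1)$. Take $q=\lceil C(d+1)/\epsilon\rceil$, with $C$ large, and $n=q^{102}2^{\lceil d/2\rceil}$. To test for a fair coin, reject if the test above rejects or if $|f_n(1)-1/2|>1/q$. By Theorem \ref{thm:level} and Hoeffding's inequality, the level is at most $2e^{-q}$. If $|f_n(1)-1/2|\le1/q$, then $f(c)\ge2^{-d-1}\ge m^{-2}$ for every context $c$, so $\alpha_{n,d}=1$. By Theorem \ref{thm:main}, every binary chain of order $d$ has probability at most $e^{-q}$ of passing the test while $D_n>\epsilon$.

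On the other hand, Theorem \ref{thm:lower} with $\tau=2^{1-d}$ gives chains with dependence $1/16$ for which $o(2^{d/2})$ observations are not enough. For fixed small $\epsilon$, the required sample size is therefore $2^{d/2}$, up to a factor polynomial in $d$.
\end{example}

\section{Conclusion}

For integer-valued series with a moment of some positive order, randomness can be tested against Markov chains of order up to about $2(\log n)/H$, and no further. Reaching this limit requires neither knowledge of the margin nor any mixing condition.

Three limitations remain. First, the powers of $q$ were not optimised, so the test establishes what is possible but is not a practical procedure, and the optimal dependence on $\epsilon$ in Example \ref{ex:coin} is not determined. Second, the behaviour in the immediate neighbourhood of the critical order is left open. Third, the observed series itself must be Markov. Series obtained by discretising a latent Markov chain, as in the local alternatives of \citet{NR23}, are in general not covered by Theorem \ref{thm:main}.

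\appendix

\section{Auxiliary results}\label{app:aux}

In the first three results, $d\le q$ and $f$ are fixed. Let $R$ be any Markov kernel on the words of length $d$ over a countable alphabet, with an invariant probability $\pi$. The next word need not follow the current one. Write $R(y\mid c)$ for the probability that the next word ends with $y$.

Let $\xi$ and $\xi'$ be two independent stationary windows of this chain, and set $\mu_j=Eg_j(\xi,\xi')$. The marks are generated by iid uniform variables, one for each pair $(s,t)$, independent of the windows. Define
\[
\Delta(c)=E\{z(y_{s+1})\mid c_s=c\}.
\]
Its components are $R(y\mid c)-f(y)$, for $y$ frequent.

\begin{lem}\label{lem:switch}
On $\{J\ge1\}$, let $S$ be the smallest first index of a marked pair. Then
\[
\left|\mu_3-E\left[\I\{J\ge1\}\|\Delta(c_S)\|^2\right]\right|\le6\mu_2 .
\]
\end{lem}

\begin{proof}
Let $(S_1,T_1)$ be the marked pair with the smallest second index, ties being broken by the first index. Then $\mu_3$ is within $2\mu_2$ of
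\[
E\left[\I\{J\ge1\}\langle z(y_{S_1+1}),z(y'_{T_1+1})\rangle\right].
\]
Given $\xi$ and the uniform variables, the event $\{J\ge1,(S_1,T_1)=(s,t)\}$ is determined by $c_1',\ldots,c_t'$. By the Markov property of $\xi'$, we may replace $z(y'_{T_1+1})$ by $\Delta(c'_{T_1})=\Delta(c_{S_1})$.

Since $S_1=S$ when $J=1$, replacing $S_1$ by $S$ then changes the expectation by at most $4\mu_2$. Finally, given $\xi'$ and the uniform variables, the event $\{J\ge1,S=s\}$ is determined by $c_1,\ldots,c_s$. So $z(y_{S+1})$ may be replaced by $\Delta(c_S)$.
\end{proof}

\begin{lem}\label{lem:null}
One has $\mu_0^0\le4\theta$, $\mu_1^0\ge\theta\alpha_{n,d}-C\eta$, and $\mu_2^0+|\mu_3^0|\le C\eta$.
\end{lem}

\begin{proof}
Here the letters are iid with law $\bar f$. Set $X_{st}=w(c_s)\I\{c_s=c_t'\}$. Then $X_{st}\le\theta$, and $E(X_{st}\mid\xi)=\theta m^{-2}\I\{c_s\text{ is visible}\}$. Hence $\mu_0^0\le EJ\le4\theta$.

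If $|t-t'|\ge d$, then $c'_{t'}$ is independent of $(\xi,c_t')$, so $E(X_{st}X_{s't'})\le\theta^2m^{-4}$. The same bound holds if $|s-s'|\ge d$. Each of the remaining terms is at most $\theta^2m^{-2}$, and there are at most $16m^2d^2$ of them. Therefore
\[
\mu_2^0\le E\{J(J-1)\}\le16\theta^2+16d^2\theta^2\le32\eta .
\]
Since $\Delta\equiv0$, Lemma \ref{lem:switch} gives $|\mu_3^0|\le6\mu_2^0$.

Separating the positions within distance $d-1$ of $i$ from the others, one gets $E\ell_i\le(2d-1)\theta+2\theta/m\le(2d+1)\theta$. By Markov's inequality, each $s\in\{m+1,\ldots,2m\}$ is regular with probability at least $\alpha_{n,d}-12q^2\theta$. So the expected number of marked pairs $(s,t)$ with $s$ regular and $t\le m$ is at least $\theta\alpha_{n,d}-12\eta$. The event $\{J\ge2\}$ contributes at most $E\{J(J-1)\}$ to this expectation, and the bound on $\mu_1^0$ follows.
\end{proof}

Call a word $c$ \emph{fair} if $|R(y\mid c)-f(y)|\le q^{-3}$ for every frequent letter $y$, and let $\cG$ be the set of fair words. If $c$ is fair and $c'$ ends with a frequent letter $y$, then
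\begin{equation}\label{eq:fair}
R(c,c')\le(1+q^{-2})f(y).
\end{equation}

The next inequality is the heart of the paper. It says that a chain which passes the checks on $\mu_2$ and $\mu_3$ can produce isolated repetitions only in proportion to the time it spends at fair words. Here is the idea. A repetition preceded by $d$ fair steps occurs essentially no more often than under randomness. Most other repetitions can be traced back to an earlier position, at which a second path would trigger one of the two checks at a comparable rate.

\begin{prop}\label{prop:core}
For every kernel $R$ and every invariant probability $\pi$,
\[
\mu_1\le\theta e^{1/q}\pi(\cG)+\mu_0/q+Cq^{10}(\mu_2+|\mu_3|).
\]
\end{prop}

\begin{proof}
For visible $c$, set $u(c)=\pi(c)/f(c)$, so that $\pi(c)w(c)=\theta u(c)/m^2$. By a union bound, if $c_s$ is visible, then
\begin{equation}\label{eq:first}
\dP\{(s,t)\text{ is marked for some }t\le m\mid\xi\}\le\theta u(c_s)/m .
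\end{equation}

\emph{Step 1: bad positions are seldom marked.} Given $\xi$, let $N(c)=\#\{s\le2m:c_s=c\}$, and define the escape probability
\[
e(c)=E\left[\prod_{t=1}^m\{1-w(\tilde c_t)\}^{N(\tilde c_t)}\,\Big|\,\xi\right],
\]
where $(\tilde c_t)$ is an independent $R$-chain with $\tilde c_0=c$. This is the probability that a second path started at $c$ receives no mark in its next $m$ steps. Call a position $s\le 2m$ \emph{bad} if $c_s$ is not fair or if $e(c_s)<1/2$. This property depends only on $\xi$. Let $\cH$ be the event that some pair $(s,t)$, with $s$ bad and $t\le m$, is marked.

If $c$ is not fair, then $\|\Delta(c)\|^2>q^{-6}$. By Lemma \ref{lem:switch}, a mark occurs at such a word with probability at most $\mu_2+q^6(|\mu_3|+6\mu_2)$.

Next, given $\xi$, stop $\xi'$ at the first time $t\le m$ at which a mark occurs at a word with $e<1/2$. By the Markov property, another mark occurs by time $t+m$ with probability at least $1/2$. So this stopping time exists with probability at most $2\mu_2$. Altogether,
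\begin{equation}\label{eq:H}
\dP(\cH)\le9q^6(\mu_2+|\mu_3|).
\end{equation}

\emph{Step 2: a last-hit decomposition.} Let $U$ be the set of bad positions $i$ such that $c_i$ is visible and $\ell_i\le1/2$. For $i\in U$ and $t\le m$, consider the event that $(i,t)$ is marked and that no other pair with second index in $\{t,\ldots,t+m\}$ is marked. These events are disjoint and contained in $\cH$. Given $\xi$, each has probability at least $\pi(c_i)w(c_i)(1-\ell_i)e(c_i)$. Hence
\begin{equation}\label{eq:last}
\frac{\theta}{2m}\sum_{i\in U}u(c_i)e(c_i)\le\dP(\cH\mid\xi).
\end{equation}

\emph{Step 3: unlikely pasts.} For $s>m$ and $1\le j\le d$, let $v_{s,j}$ be the word formed by the first $j$ letters of $c_{s-j}$. Call $s$ \emph{exceptional} if, for some $j\le d$, each of $c_{s-j+1},\ldots,c_s$ follows its predecessor and
\begin{equation}\label{eq:exc}
\frac{\pi(c_{s-j})}{\pi(c_s)}\prod_{k=s-j+1}^sR(c_{k-1},c_k)<q^{-2}f(v_{s,j}).
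\end{equation}
Such a path $(c_{s-j},\ldots,c_s)$ is determined by $c_s$ and $v_{s,j}$. The left side of \eqref{eq:exc} is its conditional probability given $c_s,\ldots,c_{2m+1}$. Summing over $j$ and over the values of $v_{s,j}$, we see that $s$ is exceptional with conditional probability at most $dq^{-2}\le1/q$.

Given $\xi'$ and the uniform variables, the event that $s$ is the largest first index of a marked pair is determined by $c_s,\ldots,c_{2m}$. Summing over $s$ yields
\begin{equation}\label{eq:excbound}
\dP(J=1,\ s^*>m,\ s^*\text{ is exceptional})\le\mu_0/q .
\end{equation}

\emph{Step 4: positions with a recent bad position.} Let $V$ be the set of regular positions $s$ that are neither bad nor exceptional, and such that $\{s-d,\ldots,s-1\}$ contains a bad position. For $s\in V$, let $i=s-j$ be the last such bad position. Since $s$ is regular, $i\in U$ and the letters $y_{i+1},\ldots,y_s$ are frequent.

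The words $c_{i+1},\ldots,c_{s-1}$ are fair, so \eqref{eq:fair} gives
\[
\prod_{k=i+2}^sR(c_{k-1},c_k)\le2\prod_{k=i+2}^sf(y_k).
\]
Also, $f(v_{s,j})f(c_s)=f(c_i)\prod_{k=i+1}^sf(y_k)$, because both sides are products over the same $d+j$ letters. Since \eqref{eq:exc} fails, these two relations imply
\[
u(c_i)R(c_i,c_{i+1})\ge\frac{f(y_{i+1})\,u(c_s)}{2q^2}\ge\frac{u(c_s)}{2q^3}.
\]
A path started at $c_i$ can escape by moving to $c_{i+1}$, receiving no mark there, and escaping from $c_{i+1}$. As $i+1$ is not bad and $\ell_{i+1}\le1/2$,
\[
e(c_i)\ge R(c_i,c_{i+1})(1-\ell_{i+1})e(c_{i+1})\ge R(c_i,c_{i+1})/4 .
\]
Consequently, $u(c_s)\le8q^3u(c_i)e(c_i)$. Each $i$ arises from at most $d\le q$ positions $s$. By \eqref{eq:first} and \eqref{eq:last},
\begin{equation}\label{eq:V}
\dP\{(s,t)\text{ is marked for some }s\in V,\ t\le m\}\le16q^4\,\dP(\cH).
\end{equation}

\emph{Step 5: positions with a fair past.} Let $W$ be the set of regular positions $s$ such that $\{s-d,\ldots,s-1\}$ contains no bad position. If $s\in W$, the path from $c_{s-d}$ to $c_s$ is determined by its endpoints, and \eqref{eq:fair} applies to each of its $d$ steps. Summing over $c_{s-d}\in\cG$, one gets, for visible $c$,
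\[
\dP(s\in W,\ c_s=c)\le\pi(\cG)(1+q^{-2})^df(c)\le e^{1/q}\pi(\cG)f(c).
\]
There are $m$ possible values of $s$, and $\sum_cf(c)u(c)\le1$, the sum being over visible words. So \eqref{eq:first} gives
\begin{equation}\label{eq:W}
\dP\{(s,t)\text{ is marked for some }s\in W,\ t\le m\}\le\theta e^{1/q}\pi(\cG).
\end{equation}

To conclude, note that a regular position is bad, or exceptional, or in $V$, or in $W$. Thus $\mu_1$ is at most the sum of the right sides of \eqref{eq:H}, \eqref{eq:excbound}, \eqref{eq:V} and \eqref{eq:W}.
\end{proof}

Proposition \ref{prop:core} concerns two independent stationary windows, while the data form a single path that need not be stationary. The next lemma bridges this gap. It builds a stationary chain that restarts, occasionally, from a distribution determined by the observed path. Set
\[
\chi(c)=\sum_y\{f(y)-P(y\mid c)\}^+\in[0,1].
\]

\begin{lem}\label{lem:transfer}
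Under the assumptions of Theorem \ref{thm:main}, the following holds with probability at least $1-e^{-q}$. If $Y_1,\ldots,Y_n\in\cA$, there exist a kernel $R$ on $\cY^d$ and an invariant probability $\pi$, depending on the path, such that
\begin{enumerate}
\item $|R(y\mid c)-P(y\mid c)|\le\eta$ for all $c$ and $y$;
\item $|\mu_j-T_j|\le C\eta$ for $j\in\{0,1,2,3\}$;
\item $n^{-1}\sum_{t=d}^{n-1}\chi(C_t)\le\sum_c\pi(c)\chi(c)+C\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Set $g_4(\xi,\xi')=\chi(c_1)$, and define $T_4$ and $\mu_4$ accordingly. Then $\mu_4=\sum_c\pi(c)\chi(c)$. Moreover, $T_4$ is the average of $\chi(C_t)$ over all but at most $2mK+L$ of the times $t\in\{d,\ldots,n-1\}$. So (3) will follow from (2) for $j=4$.

When the observations lie in $\cA$, the function $f$ is determined by at most $q$ letters and their counts. It thus takes at most $(n|\cA|+1)^q\le e^{3q^2}$ values. Fix one of them, fix $j\le4$, and write $\bar g=\bar g_j$. Let $Z_i=C_{t_i}$. For contexts $x$ and $x'$, let $B^x$ and $B^{x'}$ be independent blocks of the chain $P$, started at $x$ and $x'$. Define
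\[
h(B,x')=E\,\bar g(B,B^{x'}),\qquad G(x,x')=E\,\bar g(B^x,B^{x'}),
\]
where the block $B$ is held fixed in the first expectation. Consider the sums
\[
\sum_{i':\,i'>i}\{\bar g(B_i,B_{i'})-h(B_i,Z_{i'})\}
\qquad\text{and}\qquad
\sum_{i:\,i<i'}\{h(B_i,x')-G(Z_i,x')\},
\]
the first for fixed $i$, and the second for fixed $i'$ and fixed $x'\in\cA^d$. By the Markov property, each is a sum of at most $K$ martingale differences bounded by $4$. By Azuma's inequality, each exceeds $K\eta$ in absolute value with probability at most $2\exp(-K\eta^2/32)\le2\exp(-q^4/64)$. The same is true with the two arguments of $\bar g$ exchanged.

Take a union bound over $f$, $j$, $i$, $i'$, $x'$ and the order of the arguments. There are at most $\exp(Cq^2)$ events. So, with probability at least $1-e^{-q}$, all these sums are at most $K\eta$ in absolute value. On this event, if the observations lie in $\cA$, we may use the observed $f$ and take $x'=Z_{i'}$. Since $1/K\le\eta$, we obtain
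\begin{equation}\label{eq:G}
\Big|T_j-K^{-2}\sum_{i=1}^K\sum_{i'=1}^KG(Z_i,Z_{i'})\Big|\le C\eta .
\end{equation}

Now fix such a path. Let $M$ be the transition kernel of the contexts $(C_t)$, and set
\[
\lambda=\frac1{KL'}\sum_{i=1}^K\sum_{k=0}^{L'-1}M^k(Z_i,\cdot).
\]
The double average in \eqref{eq:G} is the mean of $g_j$ for two independent windows with kernel $M$ and initial law $\lambda$. Also, $\|\lambda M^k-\lambda\|_\TV\le k/L'$ for every $k$. With $\rho=\eta/m$, define
\[
R(c,\cdot)=(1-\rho)M(c,\cdot)+\rho\lambda,\qquad\pi=\rho\sum_{k\ge0}(1-\rho)^k\lambda M^k .
\]
Then $\pi R=\pi$, and (1) holds. Since $L'\ge L/2=m/(2\eta^2)$, we have $\|\pi-\lambda\|_\TV\le1/(\rho L')\le2\eta$. The laws of a window under $(\pi,R)$ and under $(\lambda,M)$ therefore differ by at most $2\eta+2m\rho=4\eta$ in total variation. Together with \eqref{eq:G}, this proves (2) for $j\le4$.
\end{proof}

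\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:level}}\label{app:level}

Condition on the order statistics, which determine $f$. The statistics are unchanged if every letter that is not frequent is replaced by the extra letter. After this replacement, the series is uniformly distributed over the words of length $n$ with empirical distribution $\bar f$. This is the law of an iid series with margin $\bar f$, conditioned on having empirical distribution $\bar f$. As there are at most $q+1$ letters, the conditioning event has probability at least $(n+1)^{-(q+1)}\ge\exp(-Cq^2)$ \citep[Theorem 11.1.4]{CT06}.

Consider the unconditioned iid series, with $f$ held fixed in the definition of the $g_j$. Non-adjacent blocks are independent, so $|ET_j-\mu_j^0|\le C/K\le\eta/2$. The statistic $T_j$ is a function of $K+1$ independent pieces: the first $d$ letters, and $K$ groups of $L$ letters. Changing one piece affects at most two blocks, and so changes $T_j$ by at most $16/K$. By the bounded differences inequality,
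\[
\dP(|T_j-\mu_j^0|>\eta)\le2\exp(-K\eta^2/C)\le2\exp(-q^4/C).
\]
Summing over $j$ and $d$, the conditional probability of rejection is at most $8q\exp(Cq^2-q^4/C)\le e^{-q}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Work on the event of Lemma \ref{lem:transfer}. Suppose that the observations lie in $\cA$ and that the test does not reject. Then $|\mu_j-\mu_j^0|\le C\eta$ for $j\le3$, and Lemma \ref{lem:null} gives
\[
\mu_0\le C\theta,\qquad\mu_1\ge\theta\alpha_{n,d}-C\eta,\qquad\mu_2+|\mu_3|\le C\eta .
\]
Since $q^{10}\eta=\theta/q$, Proposition \ref{prop:core} yields $\pi(\cG)\ge\alpha_{n,d}-C/q$.

There are at most $q$ frequent letters. By part (1) of Lemma \ref{lem:transfer}, $\chi(c)\le q(q^{-3}+\eta)$ for $c\in\cG$. Part (3) then gives
\[
\frac1n\sum_{t=d}^{n-1}\chi(C_t)\le1-\alpha_{n,d}+C/q .
\]
Finally, $\alpha_{n,d}\le\sum_yf(y)$, so for every context $c$,
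\[
\|P(\cdot\mid c)-f_n\|_\TV=\sum_y\{f_n(y)-P(y\mid c)\}^+\le\chi(c)+1-\alpha_{n,d}.
\]
Averaging along the path completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:entropy}}\label{app:entropy}

For large $n$, the chosen $q$ is admissible and $d\le q$. Under the moment condition, the observations lie in $\cA=\{y\in\dZ:|y|\le(An)^{1/a}\}$, and $\log|\cA|\le q$. It remains to bound $1-\alpha_{n,d}$.

Set $b=a/(a+2)$. By H\"older's inequality, for any $B\subset\dZ$,
\begin{equation}\label{eq:holder}
\sum_{y\in B}f_n(y)^{1-b}\le\Big\{\sum_yf_n(y)(1+|y|)^a\Big\}^{1-b}\Big\{\sum_{y\in B}(1+|y|)^{-2}\Big\}^b .
\end{equation}
Hold $f_n$ fixed, draw $\tilde Y_1,\tilde Y_2,\ldots$ independently from $f_n$, and set $I_i=-\log f_n(\tilde Y_i)\ge0$. Then $EI_i=H(f_n)$. By \eqref{eq:holder}, $E\exp(bI_i)\le A_1$, where $A_1$ depends only on $a$ and $A$. So $\tilde Y_i$ fails to be frequent with probability at most $A_1q^{-b}$. Bernstein's inequality for sub-exponential variables also gives $\kappa_1>0$, depending only on $a$ and $A$, such that
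\[
\dP\Big\{\sum_{i=1}^dI_i>dH(f_n)+x\Big\}\le\exp\{-\kappa_1\min(x^2/d,x)\},\qquad x>0 .
\]
Take $x=(\log n)^{2/3}/2$. Since $\log m=\log n-O\{(\log n)^{1/2}\}$, the entropy condition implies $dH(f_n)+x\le2\log m$ for large $n$. A union bound over $2d$ letters and $d+1$ subwords gives
\[
1-\alpha_{n,d}\le2dA_1q^{-b}+(d+1)\exp\{-\kappa_2(\log n)^{1/3}\},
\]
with $\kappa_2>0$ depending only on $a$ and $A$. The result follows from Theorem \ref{thm:main}, with $\kappa=\kappa_2/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Since $|r|\le1$ and $Er(Y)=0$, formula \eqref{eq:fgm} defines a transition kernel. If the context $(x,v)$ has law $F^{\otimes d}$, integrating over $x$ shows that $(v,y)$ also has law $F^{\otimes d}$. So the chain is stationary with margin $F$. Moreover,
\begin{equation}\label{eq:tvfgm}
\|P_\sigma(\cdot\mid x,v)-F\|_\TV=\tfrac14\,\I\{v\text{ is rare}\}\,|r(x)|\,E|r(Y)|,
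\end{equation}
which gives the stated expectation.

The density of $(Y_1,\ldots,Y_n)$ with respect to $F^{\otimes n}$ is the product of the brackets in \eqref{eq:fgm}. Let $\mathcal N$ be the event that no word of length $d-1$ with $p$-mass at most $\tau$ occurs twice in $\psi(Y_1),\ldots,\psi(Y_n)$. On $\mathcal N$, each sign enters at most one bracket, so the density averages to $1$ over the signs. The mixture thus agrees with $F^{\otimes n}$ on $\mathcal N$, and their distance is at most $F^{\otimes n}(\mathcal N^c)$.

Fix two starting times $s<t$. If the words starting at $s$ and $t$ coincide, their common value is determined by $\psi(Y_s),\ldots,\psi(Y_{t-1})$; when they overlap, it is obtained by periodic extension. Under $F^{\otimes n}$, the word starting at $t$ is independent of these letters. So the two words coincide and have mass at most $\tau$ with probability at most $\tau$. Summing over $s<t$ gives $F^{\otimes n}(\mathcal N^c)\le n^2\tau/2$. The statement on tests follows by averaging the power over $\sigma$. \qed

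\subsection{Proof of Corollary \ref{cor:threshold}}\label{app:threshold}

One has $-x\log x\le x^{1-b}/b$ on $[0,1]$. Applying \eqref{eq:holder} with $B=\{y:|y|>k\}$ shows that the tails of the entropy series are uniformly small on any set of mass functions with bounded moment of order $a$. Entropy is therefore finite and continuous in total variation on such sets. Hence $H(f_n)\to H(p)$ in probability along any sequence of alternatives with margin $F$. Part (1) now follows from Theorem \ref{thm:level} and Corollary \ref{cor:entropy}, with $A$ arbitrarily large.

For part (2), apply Theorem \ref{thm:lower} with $\psi(y)=y$ on $\dZ$ and $\tau=1/(n^2\log n)$, so that $\beta\to1$. The right side of \eqref{eq:tvfgm} does not depend on $\sigma$. Under $F^{\otimes n}$, its average along the path converges in probability to $2\epsilon=\{E|r(Y)|\}^2/4>0$, and $\|f_n-p\|_\TV\to0$ in probability. So there are events $E_n$, not depending on $\sigma$, on which $D_n\ge\epsilon$ and $\|f_n-p\|_\TV=o(1)$ uniformly, and whose probability under $F^{\otimes n}$ tends to $1$.

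By Theorem \ref{thm:lower}, there is a positive sequence $\delta_n\to0$ such that the mixture gives $E_n$ probability at least $1-\delta_n$, and the average power of the given test exceeds its level by at most $\delta_n$. By Markov's inequality, the signs for which $E_n$ has probability at least $1-\delta_n^{1/2}$ form a set of probability at least $1-\delta_n^{1/2}$. For some $\sigma$ in this set, the power exceeds the level by at most $o(1)$. The empirical moment of the corresponding chain is $O_P(1)$, because the chain is stationary with margin $F$. These chains form the required sequence of alternatives. \qed

\end{document}
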